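\documentclass{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, dsfont, times, tikz, natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape\ignorespaces}{\par\medskip}

\title{Cluster extent inference by counting: a short proof of the true discovery guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster extent thresholding tells a neuroimaging researcher that a cluster contains signal, but not how much. \citet{Goeman2023} showed that the same thresholds yield explicit lower confidence bounds for the number of active voxels, simultaneously in all regions of the brain. Their proof passes through closed testing, a duality between graph separators and tilings, and a long evaluation of a lattice constant. We give a short, self-contained proof of their theorem, under the same assumptions and with the same constant in every dimension. The first two stages are replaced by a count of the inactive voxels. The third is reduced to a standard compression followed by the move of a single row of voxels.
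\end{abstract}

\section{Introduction}

A functional Magnetic Resonance Imaging (fMRI) experiment produces a test statistic at every point, or voxel, of a three-dimensional grid. Such a map is commonly analyzed by thresholding it and reporting those connected groups of remaining voxels that are too large to be attributed to noise \citep{Friston1994}. A cluster reported in this way is only certified to contain one active voxel, however large it is \citep{Woo2014}. A more informative summary is a lower confidence bound for its \emph{true discovery proportion} (TDP), the fraction of its voxels that are active \citep{Rosenblatt2018}.

\citet{Goeman2023} proved that the usual extent threshold already provides such bounds, for all regions at once and by an explicit formula. This is their Theorem 5, which incorporates their Theorems 1 and 4 and takes its constant from their Lemma 5; we use the numbering of the 2022 preprint. The proof involves more than twenty lemmas and has three stages.
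\begin{enumerate}
\item \emph{Closed testing.} Cluster inference is embedded in a closed testing procedure, and the resulting bound is relaxed to the size of a smallest graph separator.
\item \emph{Tiling.} The separator problem is shown to be equivalent to an optimization over tilings. The tilings are normalized, and their cost is bounded in terms of a constant $r_k$.
\item \emph{Isoperimetry.} The constant is evaluated by minimizing $|V+\{0,1\}^d|$ over sets $V\subset\mathbb{Z}^d$ of a given size. This stage takes ten auxiliary lemmas and two double inductions.
\end{enumerate}

This paper proves the same theorem without the first two stages and with a much shorter third. With probability at least $1-\alpha$, the inactive voxels above the threshold form only small clusters. Each of these needs some room around it, so only a limited number of inactive voxels fit in a region. We find the exact amount of room by one extremal argument. Our proofs do not rely on any cited result.

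Several ingredients are borrowed. Looking only at the test for the set of all true hypotheses is the idea underlying closed testing \citep{Marcus1976} and its TDP bounds \citep{Genovese2006, Goeman2011}; compare also the interpolation bounds of \citet{Blanchard2020}. That disconnected sets stay disjoint after adding $\{0,1\}^d$ was observed by \citet{Goeman2023}. The extremal sets are initial segments of the cube order of \citet{Bollobas1991}, which also solve a related projection problem \citep{Lev2018}. We describe this order by residue classes, as is done for colored set systems by \citet{Frankl1988}.

The closest earlier work on the third stage is that of \citet{Veomett2012}, whose Corollary 1 gives the optimality of these initial segments among down-sets. We keep their plan: compress, weigh each point according to its number of zero coordinates, and exchange late points for early gaps. To carry it out they use a general rule for successors in the order, a lemma on neighborhoods of initial segments, a lemma on runs of points without zero coordinates, and a case-by-case description of the first gap. We need only the simplest case of the successor rule. The remaining analysis is replaced by inequality (\ref{eq key}) below, which has a proof of a few lines.

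We begin with an example that shows the counting argument. Sections \ref{sec classic} and \ref{sec bounds} give the setting and the results, and Appendix \ref{sec proofs} contains all proofs.

\section{Motivating example}

Consider a two-dimensional image with extent threshold 10, in which an $11\times 11$ square lies entirely above the cluster-forming threshold. With confidence $1-\alpha$, the inactive voxels of the square form clusters of at most 10 voxels each.

Extend each of these clusters by one step upward, rightward and diagonally between the two. The extended clusters do not overlap, and they lie in a $12\times 12$ square. A cluster of $1,2,\ldots,10$ voxels extends to at least
\[
4,\ 6,\ 8,\ 9,\ 11,\ 12,\ 14,\ 15,\ 16,\ 18
\]
voxels, respectively, so no cluster fills more than $9/16$ of its extension. At most $144\cdot 9/16=81$ of the 121 voxels are therefore inactive, and the TDP is at least $40/121$.

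The general proof is the same. The only step that takes work is finding the displayed sequence.

\section{Classic cluster inference} \label{sec classic}

We adopt the setting and notation of \citet{Goeman2023}.

\subsection{Voxel sets}

Fix $d\geq 1$. A \emph{voxel set} is a finite subset of $\mathbb{Z}^d$. Voxels $v$ and $v'$ are \emph{neighbors} when $v-v'\in\{-1,0,1\}^d$, and a \emph{cluster} is a voxel set that is connected under this relation. The maximal non-empty clusters in $V$ are its \emph{components}. We write $\chi_V$ for the size of the largest component, with $\chi_\emptyset=0$. Clearly $\chi_W\leq\chi_V$ when $W\subseteq V$.

The \emph{cover} and the \emph{interior} of $V$ are
\[
V^+=V+\{0,1\}^d \qquad\text{and}\qquad V^-=\{v\colon v+\{0,1\}^d\subseteq V\}.
\]

\subsection{Hypotheses and extent thresholds}

The analysis is confined to a fixed voxel set $M$, the mask. The data have distribution $\mathrm{P}$ in a model $\Omega$, and each $v\in M$ has a null hypothesis $H_v\subseteq\Omega$. The active voxels form the set $A_\mathrm{P}=\{v\in M\colon \mathrm{P}\notin H_v\}$. We want to bound $a_\mathrm{P}(V)=|V\cap A_\mathrm{P}|$ from below; division by $|V|$ then gives a bound for the TDP.

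Let $\mathbf{Z}$ be the random set of voxels whose statistic exceeds the cluster-forming threshold. Each fixed $V\subseteq M$ has an \emph{extent threshold} $k_V$, a non-negative integer that may depend on the data. We assume that
\begin{equation} \label{eq valid}
\mathrm{P}(\chi_{V\cap\mathbf{Z}}>k_V)\leq\alpha \qquad\text{whenever } \mathrm{P}\in H_v \text{ for all } v\in V,
\end{equation}
and that
\begin{equation} \label{eq monotone}
k_V\leq k_M \qquad\text{for all } V\subseteq M.
\end{equation}
Both are assumed by \citet{Goeman2023}, who discuss thresholds based on random fields and on permutations. Only $k_M$ has to be computed.

\section{Bounding true discovery proportions} \label{sec bounds}

We first determine how small the cover of a set of given size can be. From this we obtain a deterministic bound for separators, and then the confidence statement.

\subsection{The smallest cover}

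A natural candidate for a set with a small cover is a box that is as nearly cubic as possible, with the leftover voxels arranged in the same manner on one of its largest faces. This suggests the following recursion. Put $f_{d,0}=0$, and $f_{1,k}=k+1$ for $k\geq1$. For $d\geq2$ and $k\geq1$, let $q=\lfloor k^{1/d}\rfloor$, let $l\in\{0,\ldots,d-1\}$ be the largest integer for which $b=(q+1)^lq^{d-l}$ is at most $k$, and put
\begin{equation} \label{eq f}
f_{d,k}=(q+2)^l(q+1)^{d-l}+f_{d-1,k-b}.
\end{equation}
The first lemma says that the candidate is optimal.

\begin{lemma} \label{lem cover}
For all $d\geq1$ and $k\geq0$, we have $\min\{|V^+|\colon V\subset\mathbb{Z}^d,\ |V|=k\}=f_{d,k}$.
\end{lemma}

Figure \ref{fig exchange} illustrates the proof. We order the voxels so that the candidates are the initial segments, and take an optimal set that comes as early as possible in this order. If it had a gap, its last voxel or its last row could be moved into the first gap without enlarging the cover.

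\begin{figure}[!ht]
\centering
\begin{tikzpicture}[scale=.65]
\foreach \x/\y/\num in {0/0/1,1/0/2,0/1/3,1/1/4,2/0/5,2/1/6,0/2/7,1/2/8,2/2/9,3/0/10,3/1/11,3/2/12,0/3/13,1/3/14,2/3/15,3/3/16}
  \node at (\x,\y) {\num};
\begin{scope}[xshift=8cm]
\foreach \x in {0,1,2} \foreach \y in {0,1,2,3} \fill (\x,\y) circle(.25);
\foreach \x in {0,1,2} \fill[gray!60] (\x,4) circle(.25);
\foreach \y in {0,1,2} \draw[thick] (3,\y) circle(.25);
\node at (2.65,4) {$v$};
\node at (3.65,0) {$u$};
\end{scope}
\end{tikzpicture}
\caption{Left: the first 16 voxels of the order for $d=2$. Right: a $3\times5$ rectangle with last voxel $v$ and first gap $u$. Moving the gray row to the open positions gives an initial segment. The cover has 24 voxels both before and after the move.} \label{fig exchange}
\end{figure}

Now define
\[
r_0=1, \qquad r_k=1-\max_{1\leq j\leq k}\frac{j}{f_{d,j}} \quad (k\geq1).
\]
By Lemma \ref{lem cover}, every voxel set $C$ with $|C|\leq k$ satisfies
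\begin{equation} \label{eq ratio}
|C|\leq(1-r_k)\,|C^+|.
\end{equation}
\citet{Goeman2023} define $r_k$ as a minimum over tiles and derive the formula above as their Lemma 5. The next lemma recovers this identity, so our results hold with either definition. We make no other use of it.

\begin{lemma} \label{lem tiles}
For all $k\geq0$, the minimum of $|T\setminus T^-|/|T|$ over non-empty voxel sets $T$ with $|T^-|\leq k$ is $r_k$.
\end{lemma}

\subsection{A lower bound for separators}

A voxel set $R$ is a \emph{$k$-separator} of $V$ if $\chi_{V\setminus R}\leq k$ \citep{BenAmeur2015}. Let $s_k(V)$ be the smallest size of such a set. The components of $V\setminus R$ have disjoint covers inside $V^+$, so we can add up (\ref{eq ratio}) over them. This gives Theorem 4 of \citet{Goeman2023}.

\begin{theorem} \label{thm separator}
For every voxel set $V$ and every $k\geq0$, we have $s_k(V)\geq\underline{s}_k(V)$, where
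\[
\underline{s}_k(V)=|V|-(1-r_k)|V^+|=r_k|V^+|-|V^+\setminus V|.
\]
\end{theorem}

\subsection{Pruning and the simultaneous guarantee}

Thin protrusions add much to the cover and little to the size, so a subset of $V$ may give a better bound than $V$ does. Let $V^{(i)}$ be the result of taking the interior $i$ times and then the cover $i$ times. This is the union of all translates of $\{0,\ldots,i\}^d$ that lie in $V$, so $V^{(i)}\subseteq V$. The bound of \citet{Goeman2023} for the number of active voxels in $V\subseteq M$ is
\[
\underline{\mathbf{a}}(V)=\sum_{\mathbf{C}}\check s_{k_M}(\mathbf{C}),
\qquad\text{where}\qquad
\check s_k(C)=\mathds{1}\{\chi_C>k\}\vee\max_{0\leq i\leq|C|^{1/d}}\big\lceil\underline{s}_k(C^{(i)})\big\rceil
\]
and the sum runs over the components $\mathbf{C}$ of $V\cap\mathbf{Z}$. The indicator makes the bound positive for every cluster $\mathbf{C}\subseteq M\cap\mathbf{Z}$ with $|\mathbf{C}|>k_M$, and so for every finding of classic cluster inference.

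We can now state the main theorem, which contains Theorems 1 and 5 of \citet{Goeman2023}.

\begin{theorem} \label{thm main}
Assume (\ref{eq valid}) and (\ref{eq monotone}). Then, for every $\mathrm{P}\in\Omega$,
\[
\mathrm{P}\big(\underline{\mathbf{a}}(V)\leq s_{k_M}(V\cap\mathbf{Z})\leq a_\mathrm{P}(V)\text{ for all }V\subseteq M\big)\geq1-\alpha.
\]
The inequality $\underline{\mathbf{a}}(V)\leq s_{k_M}(V\cap\mathbf{Z})$ holds for all data.
\end{theorem}

\section{Discussion}

The TDP guarantee for cluster extent inference comes from a single event, on which the inactive supra-threshold voxels form no large cluster, and from a bound on how densely small clusters can be packed. The proof uses nothing about the pruned sets except that they are subsets. They may therefore be replaced by any other subsets of the components, even ones chosen after seeing the data.

The isoperimetric step is the longest, and some form of it is unavoidable in a proof of Theorem \ref{thm separator}. A set $C$ with $|C|\leq k$ has $s_k(C)=0$, so for such sets the theorem is exactly (\ref{eq ratio}). By Lemma \ref{lem cover}, this also shows that for $k\geq1$ the constant $r_k$ cannot be increased.

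Closed testing and tilings have other uses in the work of \citet{Goeman2023}. The former shows how little room there is to improve the method, and the latter underlie a heuristic for finding small separators. We have not revisited those results.

\appendix

\section{Proofs of Theorems and Lemmas} \label{sec proofs}

\subsection{Proof of Lemma \ref{lem cover}}

We start with the order. Let $\mathbb{N}=\{0,1,\ldots\}$ and let $e_1,\ldots,e_d$ be the unit vectors. Give $x\in\mathbb{N}^d$ the \emph{code}
\[
c(x)=\sum_{i=1}^d 2^{dx_i+i-1}.
\]
The $d$ terms, which we call the \emph{bits} of $x$, are distinct powers of two, and each determines both $i$ and $x_i$. Different points therefore have different codes. Write $x\prec y$ if $c(x)<c(y)$, and let the \emph{initial segment} $I_{d,k}$ consist of the first $k$ points. The \emph{leading} coordinate of $x$ is the one with the highest bit. The \emph{trailing} coordinate is the one with the lowest bit, and its value is $\min_h x_h$. A \emph{down-set} is a finite subset of $\mathbb{N}^d$ that is closed under lowering a coordinate within $\mathbb{N}$. We use three properties of the order.
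\begin{enumerate}
\item[(a)] Lowering a coordinate gives an earlier point, so initial segments are down-sets.
\item[(b)] For $d\geq2$, deleting coordinate $i$ turns the order on a hyperplane $\{x\colon x_i=m\}$ into the order on $\mathbb{N}^{d-1}$. Indeed, two points are compared by the highest bit they do not share, and in every dimension the bits are ranked as the pairs $(x_h,h)$ are lexicographically.
\item[(c)] If $i$ is the trailing coordinate of $x$ and $x_i>0$, then $x-e_i$ immediately precedes $x$. Indeed, a point between them would share their $d-1$ highest bits, and so would differ from them only in coordinate $i$.
\end{enumerate}

Next we count the cover of a down-set $V$. For $y\in\mathbb{N}^d$, let $y'$ have coordinates $\max(y_i-1,0)$. This is the coordinatewise smallest point of $\mathbb{N}^d$ whose cover contains $y$, so $y\in V^+$ if and only if $y'\in V$. A point $x$ with $z$ zero coordinates equals $y'$ for exactly $2^z$ points $y$. Calling $w(x)=2^z$ the \emph{weight} of $x$, we get
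\begin{equation} \label{eq weight}
|V^+|=\sum_{x\in V}w(x) \qquad\text{for every down-set } V.
\end{equation}

The recursion (\ref{eq f}) describes the covers of the initial segments.

\begin{lemma} \label{lem segment}
We have $|I_{d,k}^+|=f_{d,k}$.
\end{lemma}

\begin{proof}
This is clear if $k=0$ or $d=1$. Otherwise take $q$, $l$ and $b$ as in (\ref{eq f}), and put $n=dq+l$. The points with code below $2^n$ form the box $\{0,\ldots,q\}^l\times\{0,\ldots,q-1\}^{d-l}$, which has $b\leq k$ points and total weight $(q+2)^l(q+1)^{d-l}$. Likewise, $(q+1)^{l+1}q^{d-l-1}>k$ points have code below $2^{n+1}$. The remaining $k-b$ points of $I_{d,k}$ thus have highest bit $2^n$, and are the first $k-b$ points of the hyperplane $x_{l+1}=q$. As $q>0$, deleting this coordinate preserves weights. By (b), (\ref{eq weight}) and induction on $d$, these points have total weight $f_{d-1,k-b}$.
\end{proof}

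\begin{restated}{Lemma \ref{lem cover}}
For all $d\geq1$ and $k\geq0$, we have $\min\{|V^+|\colon V\subset\mathbb{Z}^d,\ |V|=k\}=f_{d,k}$.
\end{restated}

\begin{proof}
By Lemma \ref{lem segment} it suffices to show that $I_{d,k}$ attains the minimum. We may assume $k\geq1$, and we use induction on $d$. For $d=1$, the cover contains $V$ and $1+\max V$, as required. Let $d\geq2$. By translation, we need only consider subsets of $\mathbb{N}^d$. Among those of size $k$ with the smallest cover, choose $V$ with the smallest sum of codes. We show that $V=I_{d,k}$.

\emph{Compression.} Fix a coordinate $i$, and let $V_m\subset\mathbb{N}^{d-1}$ be the slice of $V$ at $x_i=m$, with $V_{-1}=\emptyset$. The slice of $V^+$ at $x_i=m$ is $V_m^+\cup V_{m-1}^+$. Replace every $V_m$ by the initial segment $J_m$ of the same size. Initial segments are nested, so the induction hypothesis gives
\[
|J_m^+\cup J_{m-1}^+|=\max(|J_m^+|,|J_{m-1}^+|)\leq|V_m^+\cup V_{m-1}^+|.
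\]
Hence the cover does not grow. By (b), any change would lower the sum of codes, so $V_m=J_m$ for all $m$. Since $i$ was arbitrary,
\begin{equation} \label{eq compressed}
\text{if $x\prec y\in V$ and $x_i=y_i$ for some $i$, then $x\in V$.}
\end{equation}
In particular, by (a) and because $d\geq2$, the set $V$ is a down-set.

\emph{The first gap.} Let $u$ be the first point outside $V$ and $v$ the last point of $V$, and suppose for a contradiction that $u\prec v$. Let $j$ be the leading coordinate of $v$, with bit $2^n$. Then $c(u)<2^{n+1}$, and $u$ lacks the bit $2^n$, since $u_j\neq v_j$ by (\ref{eq compressed}). So $c(u)<2^n$, and $u$ precedes the whole hyperplane $x_j=v_j$. It follows that
\begin{equation} \label{eq key}
v_h<u_h \qquad\text{for all } h\neq j.
\end{equation}
Otherwise, replacing $v_h$ by $u_h$ in $v$ would give a point of $V$ that comes after $u$ and shares a coordinate with it, contrary to (\ref{eq compressed}).

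\emph{Moving a row.} Let $i\neq j$ be the trailing coordinate of $v$. Put $t=v_i$ if $u_j=0$, and $t=0$ otherwise, and consider the rows
\[
K=\{u,\ u+e_j,\ \ldots,\ u+te_j\}, \qquad L=\{v-te_i,\ \ldots,\ v-e_i,\ v\}.
\]
Since $V$ is a down-set, it contains $L$ and is disjoint from $K$. By (c), the points of $L$ are consecutive in the order. So are those of $K$: if $t>0$, then $u_j=0$ and $t\leq v_h<u_h$ for all $h\neq j$, so $j$ is the trailing coordinate throughout $K$. The row $L$ lies in the hyperplane $x_j=v_j$, so it comes after $u$, and hence after all of $K$.

The set $W=(V\setminus L)\cup K$ therefore has size $k$ and a smaller sum of codes than $V$. As $L$ consists of the last points of $V$, the set $V\setminus L$ is a down-set by (a). Its union with the initial segment ending at $u+te_j$ is $W$, so $W$ is a down-set too.

It remains to compare weights. By (\ref{eq key}), only coordinate $j$ of $u$ can be zero. If $u_j>0$, then $K=\{u\}$ has weight 1, and $L$ has weight at least 1. If $u_j=0$, then $K$ has total weight $t+2$, and $L$ has total weight at least $t+2$, because $v-te_i$ has a zero coordinate. By (\ref{eq weight}) we get $|W^+|\leq|V^+|$, which contradicts the choice of $V$.
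\end{proof}

\subsection{Proof of Lemma \ref{lem tiles}}

\begin{restated}{Lemma \ref{lem tiles}}
For all $k\geq0$, the minimum of $|T\setminus T^-|/|T|$ over non-empty voxel sets $T$ with $|T^-|\leq k$ is $r_k$.
\end{restated}

\begin{proof}
If $T^-=\emptyset$, as for a single voxel, the ratio is 1. If $|T^-|=j\geq1$, then $|T|\geq|(T^-)^+|\geq f_{d,j}$ by Lemma \ref{lem cover}, so the ratio is at least $1-j/f_{d,j}$. Equality holds for $T=I_{d,j}^+$, whose interior is exactly $I_{d,j}$. Indeed, $I_{d,j}\subseteq T^-$ by definition; and if $x\in T^-$, then $x\in\mathbb{N}^d$ and $x+(1,\ldots,1)\in I_{d,j}^+$, so $x$ lies in the down-set $I_{d,j}$. Now minimize over $j\leq k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm separator}}

\begin{restated}{Theorem \ref{thm separator}}
For every voxel set $V$ and every $k\geq0$, we have $s_k(V)\geq\underline{s}_k(V)=|V|-(1-r_k)|V^+|$.
\end{restated}

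\begin{proof}
Let $R$ be a $k$-separator of $V$, and let $C_1,\ldots,C_n$ be the components of $V\setminus R$. Their covers lie in $V^+$. They are pairwise disjoint, because $x+e=y+e'$ with $e,e'\in\{0,1\}^d$ makes $x$ and $y$ neighbors. By (\ref{eq ratio}),
\[
|V|-|R|\leq\sum_{i=1}^n|C_i|\leq(1-r_k)\sum_{i=1}^n|C_i^+|\leq(1-r_k)|V^+|. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm main}}

\begin{restated}{Theorem \ref{thm main}}
Assume (\ref{eq valid}) and (\ref{eq monotone}). Then, for every $\mathrm{P}\in\Omega$,
\[
\mathrm{P}\big(\underline{\mathbf{a}}(V)\leq s_{k_M}(V\cap\mathbf{Z})\leq a_\mathrm{P}(V)\text{ for all }V\subseteq M\big)\geq1-\alpha.
\]
The inequality $\underline{\mathbf{a}}(V)\leq s_{k_M}(V\cap\mathbf{Z})$ holds for all data.
\end{restated}

\begin{proof}
Write $k=k_M$. Let $R$ be a smallest $k$-separator of $V\cap\mathbf{Z}$, and let $\mathbf{C}$ be a component of $V\cap\mathbf{Z}$. Then $R\cap\mathbf{C}$ is a $k$-separator of every subset of $\mathbf{C}$. So it is non-empty if $\chi_\mathbf{C}>k$, and by Theorem \ref{thm separator} it has at least $\lceil\underline{s}_k(\mathbf{C}^{(i)})\rceil$ elements for every $i$. Thus $\check s_k(\mathbf{C})\leq|R\cap\mathbf{C}|$, and summing over $\mathbf{C}$ gives $\underline{\mathbf{a}}(V)\leq s_k(V\cap\mathbf{Z})$.

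The set $N=M\setminus A_\mathrm{P}$ of inactive voxels is not random. By (\ref{eq valid}) and (\ref{eq monotone}), with probability at least $1-\alpha$ we have $\chi_{N\cap\mathbf{Z}}\leq k_N\leq k$. For every $V\subseteq M$, removing $V\cap A_\mathrm{P}$ from $V\cap\mathbf{Z}$ leaves a subset of $N\cap\mathbf{Z}$. On this event, therefore, $V\cap A_\mathrm{P}$ is a $k$-separator of $V\cap\mathbf{Z}$, and $s_k(V\cap\mathbf{Z})\leq a_\mathrm{P}(V)$ for all $V\subseteq M$ at once.
\end{proof}

\end{document}
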